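# Ascending Price Vickrey Auctions: A Counting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose identical units are sold, at zero cost, to buyers with quasi-linear private values and diminishing marginal utility. Bikhchandani and Ostroy proved that sincere bidding is then an ex post equilibrium of Ausubel's auction. They also proved that, under sincere bidding, the auction is a primal-dual algorithm ending at market clearing package prices that give each buyer his marginal product. This note gives a short, self-contained proof. When excess demand is $e$, raise the prices of the last $e$ units that each buyer demands. Every feasible assignment leaves out at least $e$ of these units, and the auction's final assignment leaves out exactly $e$. That one assignment therefore maximizes revenue, and solves the restricted primal, in every round.

JEL Classification Numbers: C61, D44.

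Keywords: multi-unit auctions, clinching, linear programming, primal-dual algorithm.

## 1 Introduction

The English auction for one object does two jobs with one price. The price at which bidding stops clears the market, and it also charges the winner the loss he imposes on the others. Demange, Gale, and Sotomayor (1986) showed that one price per object still does both jobs when no buyer wants more than one object.

When buyers want several identical units, a uniform price generally cannot do both. Ausubel (2004) obtained the payments of Vickrey (1961) by charging for each unit at the moment it is "clinched." Bikhchandani and Ostroy (2006), hereafter BO, showed that these payments are market clearing prices after all, provided that prices may depend on the buyer and on the size of his package. They also showed that the auction reaches these prices as a primal-dual algorithm for a linear program from Bikhchandani and Ostroy (2002). Their theorem assumes diminishing marginal utility, as does this note.

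Most of BO's work concerns the seller. They raise prices in a direction with four linear pieces, construct a family of "maximal demand assignments" in each round, and compare revenues case by case. They then identify the final prices by examining the economies with one buyer removed.

The proof given here raises the price of a unit only while it is demanded and not yet clinched. This has two consequences. First, the price of each unit is the least of three numbers: the clock price, the positive part of the buyer's marginal utility, and the unit's opportunity cost. Demands and Vickrey payments can be read from this formula. Second, a counting argument shows that the *final* assignment is optimal for the seller in *every* round. Maximal demand assignments, overdemanded sets, the condition that buyers are substitutes, and equilibria of smaller economies are not needed. The only outside fact used is weak duality.

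The theorem, the linear programs, and the device of pricing a buyer's units separately are BO's. The incentive argument in Section 4.1 is that of Vickrey and Ausubel. What I believe to be new is the counting argument and the resulting proof of the equilibrium and primal-dual claims. The proof allows ties and non-positive marginal utilities, and a few more lines extend it to BO's own price path.

Section 2 states the auction and works an example. Section 3 sets up the linear programs and the Vickrey payments. Section 4 proves the theorem, with the proofs of three short lemmas in the Appendix. Section 5 discusses related work.

## 2 The auction and an example

A seller with zero cost has $L$ identical units. Buyer $b=1,\dots,B$ gets $u_b(z)$, less his payment, from $z\in\{0,\dots,L\}$ units, with $u_b(0)=0$. The marginal utility of his $k$th unit is $v_{bk}=u_b(k)-u_b(k-1)$.

**Assumption 1:** *$v_{b1}\ge v_{b2}\ge\dots\ge v_{bL}$ for every $b$.*

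Ausubel's auction, in the form studied by BO, runs as follows.

**Step 0:** The clock price is $t^0=0$ and no buyer holds anything.

**Step 1:** In round $n$ each buyer reports a quantity $d_b^n\in\{0,\dots,L\}$. Excess demand is $e^n=\sum_b d_b^n-L$. If $e^n\le0$, go to Step 3. Otherwise set $b$'s holding to $\max\{0,\,L-\sum_{j\ne b}d_j^n\}$. Each unit added, or *clinched*, is charged at $t^n$. If a holding shrinks, the latest units are returned and their charges cancelled.

**Step 2:** The clock rises until some report changes. Call this price $t^{n+1}$ and return to Step 1.

**Step 3:** Put $N=n$ and $T=t^N$. If $N=0$, let $z_b^*=d_b^0$. Otherwise choose any integers $z_b^*$ between $d_b^N$ and $d_b^{N-1}$ with $\sum_b z_b^*=L$. Adjust holdings to $Z^*=(z_b^*)$ at price $T$, as in Step 1, and stop.

A buyer may raise his report or report less than he holds. He is required only to change his report finitely often.

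A *sincere* buyer reports $d_b(t)=\#\{k: v_{bk}>t\}$, his smallest demand at the clock price $t$.[^1] If $b$'s rivals are sincere, they leave him

$$a_b(t)=\max\Big\{0,\;L-\sum_{j\neq b}d_j(t)\Big\}$$

units. The function $d_b$ is non-increasing and $a_b$ is non-decreasing. With $t$ ranging over $[0,T)$,

$$d_b(T)\le z_b^*\le d_b(t)\qquad\text{if $b$ is sincere,}\tag{1}$$

$$a_b(t)\le z_b^*\le a_b(T)\qquad\text{if $b$'s rivals are sincere.}\tag{2}$$

Here (1) restates Step 3, and (2) follows by summing (1) over the rivals. The two bounds that do not involve $t$ also hold when $T=0$.

[^1]: In BO a sincere buyer counts clinched units at the prices already charged for them, so buyer III's last report in the example below would be 1 rather than 0. Nothing depends on this. The clock moves only when no buyer's last reported unit is clinched, so the two conventions agree while it moves, and both give (1).

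**Example 1** (BO's data): There are four units. Buyers I, II, and III have marginal utilities $(7,2,1,0)$, $(8,5,2,0)$, and $(4,4,2,0)$. Call a unit *live* if it is demanded but not clinched.

| clock | demands | excess demand | live units of I | of II | of III |
|---|---|---|---|---|---|
| 0 | 3, 3, 3 | 5 | 1, 2, 3 | 1, 2, 3 | 1, 2, 3 |
| 1 | 2, 3, 3 | 4 | 1, 2 | 1, 2, 3 | 1, 2, 3 |
| 2 | 1, 2, 2 | 1 | 1 | 2 | 2 |
| 4 | 1, 2, 0 | −1 | – | – | – |

The auction ends with $Z^*=(1,2,1)$ and payments $4$, $6$, and $2$. Let the price of each unit follow the clock while the unit is live. The three buyers' unit prices then end at $(4,2,1,0)$, $(2,4,2,0)$, and $(2,4,2,0)$, so the packages in $Z^*$ cost $4$, $6$, and $2$. In the first three rounds $Z^*$ leaves out 5, 4, and 1 live units, which are the excess demands. No feasible assignment leaves out fewer, so none gains revenue faster.

## 3 Package prices and Vickrey payments

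### 3.1 The linear programs

A *feasible assignment* is a vector $Z=(z_b)$ of non-negative integers with $\sum_b z_b\le L$. It is *efficient* if it maximizes $\sum_b u_b(z_b)$. Let $W$ be this maximum.

Given package prices $p=(p_b(z))$, let $D_b(p)$ be the set of maximizers of $u_b(z)-p_b(z)$. Let $S(p)$ be the set of feasible assignments that maximize revenue $\sum_b p_b(z_b)$. The pair $(Z,p)$ is a *pricing equilibrium* if $Z\in S(p)$ and, for all $b$, we have $z_b\in D_b(p)$, $p_b\ge0$, and $p_b(0)=0$. Such a $Z$ maximizes each buyer's surplus and the seller's revenue. It therefore maximizes their sum, and so is efficient.

BO's linear programs are the following.

**LP:** Maximize $\sum_b\sum_z u_b(z)x_b(z)$ over $x\ge0$ subject to

$$\sum_z x_b(z)=1\quad\forall b,\qquad\sum_Z x_s(Z)=1,\tag{3}$$

$$x_b(z)-\sum_{Z:\,z_b=z}x_s(Z)=0\quad\forall b,z.\tag{4}$$

**DLP:** Minimize $\pi_s+\sum_b\pi_b$ over $(\pi,p)$ subject to

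$$\pi_b\ge u_b(z)-p_b(z)\quad\forall b,z,\qquad\quad\pi_s\ge\sum_b p_b(z_b)\quad\forall Z.$$

The *dual solution at $p$* takes each $\pi_b$ and $\pi_s$ as small as these constraints allow. Its binding constraints are those indexed by $D_b(p)$ and $S(p)$.

### 3.2 Vickrey payments, unit by unit

Let $W_{-b}(m)$ be the largest total utility that $b$'s rivals can get from at most $m$ units. Buyer $b$'s *marginal product*, and the *opportunity cost* of giving him $z$ units, are

$$\mathrm{MP}_b=W-W_{-b}(L),\qquad\phi_{-b}(z)=W_{-b}(L)-W_{-b}(L-z).$$

Since $u_b(z)+W_{-b}(L-z)\le W$,

$$u_b(z)-\phi_{-b}(z)\le\mathrm{MP}_b,\tag{5}$$

with equality when $z$ is $b$'s share of an efficient assignment. The sealed bid Vickrey auction selects an efficient $Z$ and charges $\phi_{-b}(z_b)$. A pricing equilibrium in which each buyer's surplus is $\mathrm{MP}_b$ is an *mp pricing equilibrium*.

List the positive marginal utilities of $b$'s rivals as $y_1\ge y_2\ge\cdots$, followed by zeros. By Assumption 1, the $m$ largest can be collected by giving each rival an initial segment of his units, so $W_{-b}(m)=y_1+\dots+y_m$. Hence

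$$\phi_{-b}(z)=\sum_{k\le z}c_{bk},\qquad\text{where } c_{bk}=y_{L-k+1}\ge0.$$

A price $t\ge0$ is below $c_{bk}$ exactly when the rivals' sincere demands at $t$ total more than $L-k$. Thus, for $t\geq 0$ and $k=1,\dots,L$,

$$k\le d_b(t)\iff t<v_{bk},\qquad\qquad k>a_b(t)\iff t<c_{bk}.\tag{6}$$

## 4 The auction as an incentive compatible primal-dual algorithm

**Theorem 1** (Bikhchandani and Ostroy) *Let Assumption 1 hold.*

*(1) Under sincere bidding the auction finds an mp pricing equilibrium, in finitely many rounds and from the reports alone. Its outcome is that of the sealed bid Vickrey auction, and sincere bidding is an ex post equilibrium.*

*(2) Under sincere bidding the rounds of the auction are the iterations of a primal-dual algorithm on LP and DLP, which stops at that pricing equilibrium.*

"Primal-dual algorithm" has the same meaning as in BO. Start from the dual solution at $p=0$. In each iteration choose penalties $r_b(z)\ge0$ (BO's $-\delta_b(z)$), and form the restricted primal and its dual.[^2]

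**RP:** Maximize $-\sum_b\sum_z r_b(z)w_b(z)$, where $w_b(z)$ denotes the left side of (4). The constraints are $x\ge0$, (3), and complementary slackness: $x_b$ vanishes outside $D_b(p)$ and $x_s$ vanishes outside $S(p)$.

**RD:** Minimize $\mu_s+\sum_b\mu_b$ subject to

$$\mu_b\ge-r_b(z)\quad\forall b,\ \forall z\in D_b(p),\qquad\quad\mu_s\ge\sum_b r_b(z_b)\quad\forall Z\in S(p).$$

If RP has a feasible point with $w=0$, the algorithm stops, since that point is optimal for LP and $(\pi,p)$ is optimal for DLP. Otherwise it takes an optimal $\mu$ and moves to $(\pi+\theta\mu,\;p+\theta r)$, with $\theta$ as large as DLP feasibility permits.

[^2]: The objective of RP sums over all $z$. BO display a sum over demanded $z$ only, but their restricted dual and their calculations use all $z$.

Until Section 4.1 all buyers are sincere. Total demand then falls in every round, so $N$ is finite.

**The prices.** Buyer $b$'s $k$th unit is *live* at $t<T$ if $a_b(t)<k\le d_b(t)$. For $n<N$ we have $a_b(t^n)=\max\{0,\,d_b^n-e^n\}$. So *the live units of round $n$ are the last $e^n$ units that each buyer demands*, or all of them if he demands fewer.

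Let $r_b^n(z)$ be the number of live units among $b$'s first $z$. Raise the price of each live unit along with the clock:

$$p^0=0,\qquad p^{n+1}=p^n+(t^{n+1}-t^n)\,r^n.\tag{7}$$

These prices depend only on the reports. By (6), a unit is live at $t<T$ exactly when $t<\min\{v_{bk},c_{bk}\}$. Writing $v^+=\max\{v,0\}$, we obtain

$$p_b^n(z)=\sum_{k\le z}\min\{t^n,\;v_{bk}^+,\;c_{bk}\},\qquad n=0,\dots,N.\tag{8}$$

The first lemma is the counting argument. The second reads the buyers' demands from (8).

**Lemma 1** *In round $n<N$, every feasible assignment $Z$ leaves out at least $e^n$ live units:*

$$\sum_b\big[r_b^n(d_b^n)-r_b^n(z_b)\big]\ge e^n.$$

*Equality holds for $Z^*$.*

**Lemma 2** *(i) For $n<N$, $d_b^n$ is the smallest element of $D_b(p^n)$. For $\theta\ge0$, we have $d_b^n\in D_b(p^n+\theta r^n)$ for all $b$ if and only if $\theta\le t^{n+1}-t^n$.*

*(ii) For all $b$, $z_b^*\in D_b(p^N)$ and $p_b^N(z_b^*)=\phi_{-b}(z_b^*)$.*

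**The equilibrium.** By Lemma 1, $Z^*$ maximizes $\sum_b r_b^n(z_b)$ for every $n<N$. By (7), each $p^n$ is a non-negative combination of these directions. Hence

$$Z^*\in S(p^n),\qquad n=0,\dots,N.\tag{9}$$

With Lemma 2(ii), this makes $(Z^*,p^N)$ a pricing equilibrium. So $Z^*$ is efficient, and by Lemma 2(ii) and (5) each buyer's surplus is $\mathrm{MP}_b$.

**The iterations.** Suppose the algorithm is at the dual solution at $p^n$, with $n<N$, and use the penalties $r^n$. Put

$$x_b(d_b^n)=1,\qquad x_s(Z^*)=1,\qquad\mu_b=-r_b^n(d_b^n),\qquad\mu_s=\sum_b r_b^n(z_b^*),$$

with all other coordinates of $x$ zero. Then $x$ is feasible for RP by Lemma 2(i) and (9). The buyers' constraints in RD hold because $r_b^n$ is non-decreasing and $d_b^n=\min D_b(p^n)$, and the seller's hold by Lemma 1. By the equality in Lemma 1, both objectives equal $-e^n$, so $x$ and $\mu$ are optimal. As this value is negative, RP has no feasible point with $w=0$, and the algorithm takes a step.

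At prices $p^n+\theta r^n$, the number $\pi_s+\theta\mu_s$ is the revenue from $Z^*$, and $\pi_b+\theta\mu_b$ is $b$'s surplus from $d_b^n$. So the seller's constraints in DLP hold for all $\theta\ge0$, by (9) and Lemma 1. The buyers' constraints hold exactly when $\theta\le t^{n+1}-t^n$, by Lemma 2(i). The step is therefore the rise of the clock, and it ends at the dual solution at $p^{n+1}$.

At $p^N$, setting $x_b(z_b^*)=x_s(Z^*)=1$ gives a feasible point of RP with $w=0$, and the algorithm stops. This proves part (2).

### 4.1 Ex post equilibrium

Sincere bidding is an *ex post equilibrium* if, for all utilities satisfying Assumption 1, no buyer gains by deviating while the others are sincere. A deviation may depend on anything the buyer observes. In particular, he may imitate an arbitrary utility function, which is the deviation BO consider.

**Lemma 3** *If $b$'s rivals are sincere, then however $b$ bids, the auction ends and he pays $\phi_{-b}(z)$, where $z$ is the number of units he receives.*

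When everyone is sincere, the assignment is efficient and, by Lemma 3, the payments are $\phi_{-b}(z_b^*)=p_b^N(z_b^*)$. This is the Vickrey outcome, and it gives $b$ the payoff $\mathrm{MP}_b$. By Lemma 3 and (5), no deviation gives him more. The proof of Theorem 1 is complete. ∎

## 5 Concluding remarks

*BO's price path.* The same proof applies to the penalties in BO's equation (23). Dropping the superscript $n$, these are

$$\tilde r_b(z)=\max\{r_b(z),\;z-A\},\qquad A=\sum_j a_j(t^n).$$

They agree with $r_b$ for $z\le d_b$, and in addition they raise the prices of some units that are no longer demanded. Such units are never demanded again and are not part of $Z^*$. The proof of Lemma 2 needs only that they cost at least their marginal utility, so that lemma still holds.

For Lemma 1, we must check that $Z^*$ maximizes $\sum_b\tilde r_b(z_b)$. By (1) and (2), its value is $\sum_b(z_b^*-a_b(t^n))=L-A$. If $\tilde r_b(z_b)=r_b(z_b)$ for all $b$, Lemma 1 applies. Otherwise $\tilde r_b(z_b)=z_b-A$ for some $b$. Since $\tilde r_j(z_j)\le z_j$ for the other buyers, the sum is again at most $L-A$. Finally, $\tilde r_b$ is non-decreasing, so the rest of the proof is unchanged.

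*Steepest descent.* Take any price direction $\nu$ with $|\nu_b(k)-\nu_b(k-1)|\le1$ for all $b$ and $k$. In round $n<N$, every $\mu$ feasible for the corresponding RD satisfies

$$\mu_s+\sum_b\mu_b\;\ge\;\sum_b\big[\nu_b(z_b^*)-\nu_b(d_b^n)\big]\;\ge\;-e^n.$$

Thus, among directions in which no unit price moves faster than the clock, $r^n$ lowers the dual objective fastest.

*Related work.* Short proofs of the auction's efficiency and incentive properties are well known; see Ausubel (2004) and Roughgarden (2014). Bikhchandani, de Vries, Schummer, and Vohra (2011) extend the auction to matroids. Peis and Rieken (2024) simplify the proof that this extension is efficient and charges Vickrey payments, but do not treat package prices or the primal-dual claim.

For heterogeneous objects, de Vries, Schummer, and Vohra (2007) give a primal-dual auction that raises the prices of a minimally undersupplied set of buyers and reaches the Vickrey outcome under a submodularity condition. Mishra and Parkes (2007) obtain Vickrey payments as discounts from universal competitive equilibrium prices. As I recall it, their work also contains the idea of representing a single clock by personalized unit prices capped at marginal utilities, which is (8) without the term $c_{bk}$. Lahaie and Lubin (2025) apply the primal-dual method to a larger program, covering all the economies with one buyer removed, and obtain a different multi-unit auction.

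The count in Lemma 1 relies on the units being identical, and no claim is made here for heterogeneous objects.

## 6 Appendix

**Proof of Lemma 1:** Write $e=e^n$. The buyers demand $L+e$ units, so $Z$ leaves out at least $e$ demanded units. Those it leaves out for any one buyer are the last ones he demands. If some buyer loses $e$ or more, he loses $e$ live units. If no buyer does, every demanded unit left out is live. In either case $Z$ leaves out at least $e$ live units.

By (1), $Z^*$ consists of $L$ demanded units. It therefore leaves out exactly $e$ demanded units, and so at most $e$ live ones. ∎

**Proof of Lemma 2:** (i) Since $a_b(t^n)\le d_b^n$, (6) and (8) give the following unit prices under $p^n+\theta r^n$.

- A clinched unit, $k\le a_b(t^n)$, has $c_{bk}\le t^n<v_{bk}$ and costs $c_{bk}<v_{bk}$.
- A live unit costs $t^n+\theta$.
- A unit $k>d_b^n$ has $v_{bk}\le t^n<c_{bk}$ and costs $v_{bk}^+\ge v_{bk}$.

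At $\theta=0$, the first $d_b^n$ units each add positive surplus and no later unit does. So $d_b^n=\min D_b(p^n)$.

If $d_b^n=0$, this quantity stays optimal for all $\theta\geq 0$. Otherwise unit $d_b^n$ is live and is the least valuable of $b$'s live units. The quantity $d_b^n$ then stays optimal exactly as long as $t^n+\theta$ does not exceed the marginal utility of that unit. The least of these marginal utilities is the next price at which a report changes, namely $t^{n+1}$.

(ii) By (1), (2), and (6),

$$c_{bk}\le T\le v_{bk}\quad\text{for }k\le z_b^*,\qquad\qquad v_{bk}\le T\le c_{bk}\quad\text{for }k>z_b^*.$$

(When $T=0$, use also $z_b^*=d_b(0)$ and $c_{bk}\ge0$.) By (8), each of the first $z_b^*$ units costs $c_{bk}\le v_{bk}$, and each later unit costs $v_{bk}^+\ge v_{bk}$. Hence $z_b^*$ is optimal, and its price is $\sum_{k\le z_b^*}c_{bk}=\phi_{-b}(z_b^*)$. ∎

**Proof of Lemma 3:** The rivals' demands vanish at a finite price and $b$ reports at most $L$, so the auction ends. Before the last round $b$ holds $a_b(t)$, which is non-decreasing in $t$. By (2), in the last round he returns nothing and ends with at most $a_b(T)$. So each unit $k\le z$ is acquired once, at the first price $t$ for which $k\le a_b(t)$. By (6) that price is $c_{bk}$. His payment is $\sum_{k\le z}c_{bk}=\phi_{-b}(z)$. ∎
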